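# SWAPPING TWO EXPONENTS: AN ELEMENTARY PROOF THAT GEOMETRIC ROPE IS ASYMPTOTICALLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotary attention separates positions through its choice of frequencies. *The Fates' Spindle* proves that one explicit choice, Geometric RoPE, has an asymptotically optimal retrieval margin. That proof quotes Katz's character sum estimate, a consequence of the Riemann hypothesis for curves over finite fields. We prove the theorem from first principles, including Katz's estimate with its exact constant, in every characteristic and extension degree. The central step compares two explicit lists of polynomials in one variable that the Frobenius map relates by swapping two exponents. It is a stripped-down form of the Stepanov–Bombieri method, with no curves, Riemann–Roch theorem, or derivatives.

## 1 INTRODUCTION

An attention head retrieves a position by giving its key a higher score than every competing key. Anonymous (2027), hereafter *the source paper*, measures this ability by the smallest score difference and designs rotary frequencies to make it large. Its main guarantee is Theorem D.5, which incorporates the certificate of Theorem D.2. Under explicit conditions, these frequencies beat standard RoPE (Su et al., 2024) and approach the best margin of any code of the same dimension.

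Nearly all the difficulty lies in one inequality of Katz (1989). The source paper verifies it for quadratic extensions and cites it otherwise. The quadratic case covers fewer than $d^2/4$ positions in dimension $d$, whereas the theorem allows superpolynomially many. This leaves two questions:

1. *Can the full guarantee be proved by counting roots of a polynomial?*
2. *How much geometry is needed once the character sum is bounded?*

This note makes the following contributions:

- **A short proof of the arithmetic input.** One linear dependence bounds the number of solutions of $h(x)^{Q+1}=c$ in $\mathbb F_{Q^2}$ (Lemma C.2). Katz's estimate follows by a classical generating function argument, which we include.
- **The main theorem at full strength.** Theorem C.6 has the hypotheses and constants of the source paper. It uses only linear algebra and basic facts about finite fields and power series.
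- **A shorter proof of the circle optimum.** The source paper's single frequency result, its Theorem B.2, follows by intersecting a radius with a chord (Theorem B.1). The main theorem does not depend on this.

## 2 PRELIMINARIES

### 2.1 THE RETRIEVAL MARGIN

A code consists of keys $k_0,\dots,k_{N-1}$ and finitely many queries, all in the unit ball of $\mathbb R^d$. Each query $q$ has a target address $t(q)$ and a nonempty set of other addresses, its distractors. The margin is

$$\gamma=\min_q\ \min_{j\text{ a distractor of }q}\ q^\top(k_{t(q)}-k_j). \tag{1}$$

Under *complete competition*, every address is a target and every query faces all the other addresses. We assume this unless stated otherwise, and write $\Gamma_{N,d}$ for the largest possible margin. A query is *aligned* if it equals its target key.

### 2.2 STANDARD AND GEOMETRIC ROPE

Let $R(\omega)$ be the plane rotation through $\omega$. For even $d$ and a base $B>1$, the *standard class* consists of the codes with arbitrary queries and keys

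$$k_j=\bigoplus_{r=0}^{d/2-1}R(j\omega_r)u_r,\qquad \sum_r\|u_r\|^2\le1,\qquad \omega_r=B^{-2r/d}. \tag{2}$$

For a prime power $\kappa$ and an integer $\varrho\ge2$, put

$$F=\mathbb F_\kappa,\qquad E=\mathbb F_{\kappa^\varrho},\qquad M=\kappa^\varrho-1,\qquad \varepsilon=\frac{\varrho-1}{\sqrt\kappa}.$$

Fix a generator $g$ of $E^\times$. Then $F(g)=E$, so $g\notin F$. For each $a\in F$ we can therefore write $g+a=g^{b_a}$. *Geometric RoPE* has aligned queries and the unit keys

$$k_j=\frac1{\sqrt\kappa}\bigoplus_{a\in F}\begin{pmatrix}\cos(2\pi jb_a/M)\\ \sin(2\pi jb_a/M)\end{pmatrix}, \tag{3}$$

padded with zeros when $d>2\kappa$. Its margin is $\gamma_{\rm Geo}$.

## 3 THE MARGIN OF GEOMETRIC ROPE

### 3.1 THREE INEQUALITIES GIVE THE GUARANTEE

Writing $\gamma_{\rm std}$ for the margin of any standard code, we prove

$$\gamma_{\rm std}\le1-\cos1\quad(N\ge3),\qquad \Gamma_{N,d}\le1\quad(N\ge d+2),\qquad \gamma_{\rm Geo}\ge1-\varepsilon\quad(N\le M). \tag{4}$$

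So Geometric RoPE beats the standard class when $\varepsilon<\cos1$, and it approaches the optimum as $\varepsilon\to0$. The first two inequalities come from finding a convex combination of distractors near a target. The third follows from Katz's estimate: for every nontrivial character $\chi$ of $E^\times$,

$$\Big|\sum_{a\in F}\chi(g+a)\Big|\le(\varrho-1)\sqrt\kappa. \tag{5}$$

### 3.2 WHY SWAPPING EXPONENTS SUFFICES

The classical reduction turns (5) into a counting problem over large fields $\mathbb F_{Q^2}$, where $Q=rM+1$. A certain polynomial $h$ has degree below $Q$ and a root of multiplicity exactly $r$, which we move to $0$. We must show that $h(x)^{Q+1}=c\ne0$ has at most $Q^2/M+O(Q)$ solutions, with $M$ fixed. At any solution,

$$h(x)^M\big(x^{u+Qv}h(x)^j\big)^Q=c^j\,x^{v+Qu}\,h(x)^{M-j}. \tag{6}$$

Take $u<r$ and $j<M$. The polynomials $X^{u+Qv}h^j$ are linearly independent, because their orders at zero, $u+rj+Qv$, are distinct. On the right of (6), $v$ is no longer multiplied by $Q$, so enlarging its range adds many polynomials at little cost in degree. Once that range slightly exceeds $r$, the right sides are dependent. The dependence gives a nonzero polynomial of the desired degree that vanishes at every solution. Appendix C has the details.

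### 3.3 COMPARISON WITH EXISTING PROOFS

Table 1 compares complete arguments, counting the results they quote.

**Table 1: What each route uses to obtain square root cancellation.**

| Route | Ingredients |
|---|---|
| Source paper via Katz (1989); Li (1992); Wan (1997) | Weil's or Deligne's Riemann hypothesis |
| Stepanov (1969); Schmidt (1976); Wu & Zhu (2026) | An auxiliary polynomial forced to vanish to high order at every counted point, and a nonvanishing argument |
| Bombieri (1974) | Riemann–Roch spaces on a curve, Frobenius, and Galois covers |
| Zhang (2026) | $\ell$-adic cohomology, weak Lefschetz, and a Fourier estimate |
| **This note** | **Identity (6), a dimension count, and a root count** |

## 4 LIMITATIONS

The theorems are known, and the contribution is their proof. To our knowledge Lemma C.2 has not appeared in this form, although its ideas descend from the work credited in Section 6. Several methods in Table 1 handle arbitrary curves or sheaves, while ours exploits the special form of $h$. As in the source paper, the upper bounds assume complete competition and make no claim about trained models.

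## 5 CONCLUSION

The optimality of Geometric RoPE has a short proof that quotes no deep theorem. Its geometry reduces to one convexity inequality, and its arithmetic reduces to one linear dependence among polynomials.

## 6 RELATED WORK

The margin problem, the optimality theorems, the convex hull viewpoint, and the midpoint argument of Lemma C.1 come from Anonymous (2027). Lemma C.5 is that paper's Radon partition argument with a case distinction removed. The exponents $b_a$ are due to Bose & Chowla (1962/63). Their coherence bound was derived from Katz's estimate in compressed sensing (Bourgain et al., 2011; Xu & Xu, 2013), and Xu and Xu also treat $\varrho=2$ by elementary means. Li (1992) and Wan (1997), the latter following an observation of Lenstra, obtain (5) from Weil's theorem.

The closest antecedent of Lemma C.2 is Bombieri (1974). We take three ideas from him: working over a field of square order, exchanging two factors by Frobenius before counting dimensions, and proving independence by orders at one point. Building the auxiliary polynomial from powers of $h$, and turning upper bounds on all fibers into a two-sided estimate, follow Stepanov (1969) and Schmidt (1976). Our lemma can be viewed as one eigenspace of Bombieri's construction on a Kummer curve, written in an explicit basis so that the curve is no longer needed. The generating function and power sum steps are classical (Davenport, 1939; Schmidt, 1976). Kopparty (2026) gives another recent polynomial method treatment of Weil bounds.

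## AI USE STATEMENT

This note, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

# APPENDIX

## A BOUNDING THE MARGIN BY A CONVEX COMBINATION

Let $q$ be a query with target $t$, and let $p$ be a convex combination of its distractor keys. Averaging the inequalities $\gamma\le q^\top(k_t-k_j)$ and using $\|q\|\le1$ gives

$$\gamma\le q^\top(k_t-p)\le\|k_t-p\|. \tag{A.1}$$

Each upper bound on a margin below comes from a choice of $p$.

## B THE SINGLE FREQUENCY OPTIMUM

**Theorem B.1 (Keys on a circle).** *Let $N\ge3$ and $\theta=2\pi/N$. Suppose the keys lie on the unit circle and the queries in the unit disk. Then $\gamma\le1-\cos\theta$, with equality exactly when the keys form a regular $N$-gon and all queries are aligned. Among these maximizers, the least value of $\sum_{j=0}^{N-2}\|k_{j+1}-k_j\|^2$ is $2(N-1)(1-\cos\theta)$. It is attained exactly when $k_j=R(j\omega)k_0$ for a fixed $\omega\in\{\theta,-\theta\}$.*

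*Proof.* The aligned regular polygon has margin $1-\cos\theta$. Conversely, suppose $\gamma\ge1-\cos\theta$. Then the keys are distinct.

Let $N\ge4$. Consider a key $k$ whose arcs $a,b$ to its two neighbors satisfy $a+b\le2\theta\le\pi$. The chord joining the neighbors lies at distance $\cos\frac{a+b}2\ge\cos\theta$ from the origin. It therefore crosses the radius to $k$ at a point $\lambda k$ with $\cos\theta\le\lambda<1$. For any query $q$ targeting $k$, (A.1) gives

$$1-\cos\theta\le\gamma\le(1-\lambda)\,q^\top k\le1-\lambda\le1-\cos\theta.$$

Hence $\gamma=1-\cos\theta$ and $q=k$. Testing this query against the two neighbors gives $a,b\ge\theta$, so $a=b=\theta$. Thus no key has $a+b<2\theta$. These sums average $2\theta$, so they all equal $2\theta$, and the conclusion applies at every key.

Let $N=3$, and let $\bar k$ be the mean of the keys. Taking $p$ to be the midpoint of the two distractors gives

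$$1\le\tfrac23\gamma\le q^\top(k_t-\bar k)\le\|k_t-\bar k\|.$$

The mean of $\|k_t-\bar k\|^2$ over $t$ is $1-\|\bar k\|^2$. Hence $\bar k=0$, $q=k_t$, and $\gamma=3/2$. Three unit vectors with sum zero form a regular triangle.

Finally, each step between vertices has squared length at least $2(1-\cos\theta)$, with equality exactly for adjacent vertices. A path of such steps that repeats no vertex cannot reverse direction. □

## C GEOMETRIC ROPE

### C.1 THE STANDARD CLASS

**Lemma C.1 (Midpoint bound).** *For $N\ge3$, every code (2) has margin at most $1-\cos1$.*

*Proof.* Use (A.1) with $t=1$ and $p=(k_0+k_2)/2$. Then $k_1-p=\bigoplus_r(1-\cos\omega_r)R(\omega_r)u_r$. Its norm is at most $1-\cos1$, since $0<\omega_r\le1$. □

### C.2 COUNTING SOLUTIONS BY SWAPPING EXPONENTS

**Lemma C.2 (Fiber bound).** *Let $Q=rM+1$ be a prime power, with $r,M$ positive integers, and let $\mathbb K=\mathbb F_{Q^2}$. Suppose $h\in\mathbb K[X]$ has degree at most $Q$ and a root in $\mathbb K$ of multiplicity exactly $r$. Then for each $c\in\mathbb K^\times$, the set*

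$$Z=\{x\in\mathbb K:\ h(x)^{Q+1}=c\}$$

*has at most $Q(r+2M+1)$ elements.*

*Proof.* Translate $X$ so that the root is $0$. Put $s=r+M+1$. The claim is $|Z|\le Q(s+M)$, which is trivial if $s\ge Q$, so assume $s<Q$. For $0\le u<r$, $0\le j<M$, and $0\le v<s$, define

$$A_{ujv}=X^{u+Qv}h^j,\qquad B_{ujv}=c^jX^{v+Qu}h^{M-j}.$$

Every $x\in Z$ satisfies $x^{Q^2}=x$, $h(x)\ne0$, and $h(x)^Q=c/h(x)$. Therefore

$$h(x)^MA_{ujv}(x)^Q=B_{ujv}(x)\qquad(x\in Z). \tag{C.1}$$

Each $B_{ujv}$ has degree less than $Q+Q(r-1)+QM=Qs-Q$, and there are $rMs=Qs-s>Qs-Q$ index triples. So the $B_{ujv}$ are linearly dependent over $\mathbb K$. Every element of $\mathbb K$ is a $Q$th power, so we can write the dependence as

$$\sum\lambda_{ujv}^QB_{ujv}=0,\qquad \lambda_{ujv}\in\mathbb K\text{ not all zero}.$$

Put $A=\sum\lambda_{ujv}A_{ujv}$. The $Q$th power map is additive, so (C.1) gives $h(x)^MA(x)^Q=0$ on $Z$. Hence $A$ vanishes on $Z$.

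The lowest term of $A_{ujv}$ has degree $u+rj+Qv$. These degrees are distinct, because $u<r$ and $u+rj<Q$. Hence $A\ne0$, and

$$|Z|\le\deg A\le(r-1)+Q(s-1)+Q(M-1)<Q(s+M).\qquad\square$$

### C.3 THE CHARACTER SUM

**Theorem C.3 (Katz's estimate).** *Let $E=F(g)$ have degree $\varrho\ge2$ over $F=\mathbb F_\kappa$, and let $\chi$ be a nontrivial character of $E^\times$. Then*

$$\Big|\sum_{a\in F}\chi(g+a)\Big|\le(\varrho-1)\sqrt\kappa.$$

*Proof.* Set $\chi(0)=0$, and take all fields inside one algebraic closure of $E$. If $x\in\mathbb F_{\kappa^m}$ has minimal polynomial $P$ over $F$, then

$$\prod_{i=0}^{m-1}(g-x^{\kappa^i})=P(g)^{m/\deg P}\in E.$$

With $P$ ranging over the monic irreducibles of $F[X]$, we may therefore define

$$S_m=\sum_{x\in\mathbb F_{\kappa^m}}\chi\Big(\prod_{i=0}^{m-1}(g-x^{\kappa^i})\Big)=\sum_{\deg P\mid m}(\deg P)\,\chi(P(g))^{m/\deg P}. \tag{C.2}$$

The sum to be bounded is $S_1$.

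**Step 1: the $S_m$ are power sums.** Unique factorization in $F[X]$ gives the formal identity

$$L(z):=\sum_{f\text{ monic}}\chi(f(g))z^{\deg f}=\prod_P\big(1-\chi(P(g))z^{\deg P}\big)^{-1}.$$

The elements $1,g,\dots,g^{\varrho-1}$ form a basis of $E$ over $F$. So as $f$ runs over the monic polynomials of a fixed degree $m\ge\varrho$, the value $f(g)$ covers $E$ uniformly, and the coefficient of $z^m$ vanishes. Thus $L(z)=\prod_{i=1}^{\varrho-1}(1-\alpha_iz)$ for some complex numbers $\alpha_i$, possibly zero. Computing $zL'(z)/L(z)$ from both products and using (C.2) gives

$$S_m=-\sum_{i=1}^{\varrho-1}\alpha_i^m\qquad(m\ge1). \tag{C.3}$$

**Step 2: a rough bound over large fields.** For $\ell\ge1$, put $Q=\kappa^{\varrho\ell}$, $M=\kappa^\varrho-1$, and

$$h(X)=\prod_{i=0}^{\varrho\ell-1}(g-X^{\kappa^i}),\qquad \deg h=\frac{Q-1}{\kappa-1}<Q.$$

The $i$th factor vanishes at $g$ exactly when $\varrho\mid i$, and it then equals $(g-X)^{\kappa^i}$. So $g$ is a root of $h$ of multiplicity exactly

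$$r=1+\kappa^\varrho+\dots+\kappa^{\varrho(\ell-1)}=\frac{Q-1}M.$$

Since $g^Q=g$, the product in (C.2) for $m=2\varrho\ell$ is $h(x)h(x)^Q$. In particular, $h(x)^{Q+1}\in E$ for every $x\in\mathbb F_{Q^2}$.

For each of the $M$ elements $c\in E^\times$, let $n_c$ count the $x\in\mathbb F_{Q^2}$ with $h(x)^{Q+1}=c$. Lemma C.2 gives $n_c\le U:=Q(r+2M+1)$. Also $\sum_cn_c\ge Q^2-Q$, because only the roots of $h$ go uncounted. Using $\sum_c\chi(c)=0$, we obtain

$$|S_{2\varrho\ell}|=\Big|\sum_c\chi(c)(U-n_c)\Big|\le\sum_c(U-n_c)\le MU-(Q^2-Q)=M(2M+1)\,\kappa^{\varrho\ell}. \tag{C.4}$$

**Step 3: removing the constant.** Put $\beta_i=\alpha_i^{2\varrho}$. By (C.3), for small $|z|$,

$$\sum_{\ell\ge1}S_{2\varrho\ell}\,z^\ell=-\sum_{i=1}^{\varrho-1}\frac{\beta_iz}{1-\beta_iz}.$$

Since $M$ does not depend on $\ell$, (C.4) shows that the left side is analytic for $|z|<\kappa^{-\varrho}$. The right side has a pole at $1/\beta_i$ for every nonzero $\beta_i$, since equal $\beta_i$ contribute equal terms and cannot cancel. Hence $|\beta_i|\le\kappa^\varrho$, that is, $|\alpha_i|\le\sqrt\kappa$. Now (C.3) with $m=1$ gives $|S_1|\le(\varrho-1)\sqrt\kappa$. □

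### C.4 THE MARGIN CERTIFICATE

**Corollary C.4 (Theorem D.2 of the source paper).** *If $M\nmid\Delta$, then*

$$\Big|\frac1\kappa\sum_{a\in F}e^{2\pi\mathrm i\Delta b_a/M}\Big|\le\varepsilon.$$

*The keys (3) satisfy $|k_i^\top k_j|\le\varepsilon$ whenever $M\nmid i-j$. For addresses distinct modulo $M$, and any choice of targets and distractors, $\gamma_{\rm Geo}\ge1-\varepsilon$.*

*Proof.* The character $\chi(g^n)=e^{2\pi\mathrm i\Delta n/M}$ is nontrivial, and the displayed average is $\kappa^{-1}\sum_a\chi(g+a)$. Theorem C.3 bounds its modulus by $\varepsilon$. For $\Delta=i-j$, its real part is $k_i^\top k_j$. Each term in (1) therefore satisfies $1-k_t^\top k_j\ge1-\varepsilon$. □

### C.5 THE UNRESTRICTED OPTIMUM AND THE MAIN THEOREM

**Lemma C.5 (Dimension bound).** *If $N\ge d+2$, then $\Gamma_{N,d}\le1$.*

*Proof.* The vectors $(k_j,1)\in\mathbb R^{d+1}$ are linearly dependent. Let $I$ index the positive coefficients of a nontrivial dependence. Moving the other terms across and normalizing gives a convex combination $p=\sum_{t\in I}\lambda_tk_t$ that is also a convex combination of keys indexed outside $I$. Now

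$$\sum_{t\in I}\lambda_t\|k_t-p\|^2=\sum_{t\in I}\lambda_t\|k_t\|^2-\|p\|^2\le1.$$

So some $t\in I$ has $\|k_t-p\|\le1$, and (A.1) gives $\gamma\le1$. □

**Theorem C.6 (Main theorem; Theorem D.5 of the source paper).** *Suppose $2\kappa\le d$ and $N\le\kappa^\varrho-1$, and let $\varepsilon=(\varrho-1)/\sqrt\kappa$.*

1. *Geometric RoPE has margin $\gamma_{\rm Geo}\ge1-\varepsilon$.*
2. *If $N\ge3$ and $\varepsilon<\cos1$, its margin is strictly larger than that of every standard code.*
3. *If $N\ge d+2$ and $\varepsilon<1$, then*

$$0\le\Gamma_{N,d}-\gamma_{\rm Geo}\le\varepsilon,\qquad 0\le1-\frac{\gamma_{\rm Geo}}{\Gamma_{N,d}}\le\varepsilon. \tag{C.5}$$

*For $d\ge4$, take $\kappa=2^{\lfloor\log_2(d/2)\rfloor}$ and $\varrho=\max\{2,\lceil\log_\kappa(N+1)\rceil\}$. Then both gaps in (C.5) tend to zero along any sequence with*

$$d\to\infty,\qquad \frac dN\to0,\qquad \frac{\log(N+1)}{\sqrt d\,\log d}\to0.$$

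*Proof.* The addresses $0,\dots,N-1$ are distinct modulo $M$, so Corollary C.4 gives part 1. Part 2 follows from $1-\varepsilon>1-\cos1$ and Lemma C.1. For part 3, Lemma C.5 gives

$$0<1-\varepsilon\le\gamma_{\rm Geo}\le\Gamma_{N,d}\le1,$$

which implies both bounds in (C.5).

The stated parameters satisfy $d/4<\kappa\le d/2$ and $\kappa^\varrho\ge N+1$. Eventually $d\ge16$ and $N\ge d+2$. Then $\log\kappa\ge\frac12\log d$ and $\varrho-1<\log_\kappa(N+1)$, so

$$\varepsilon<\frac{\log(N+1)}{\sqrt\kappa\,\log\kappa}\le\frac{4\log(N+1)}{\sqrt d\,\log d}\longrightarrow0.$$

Part 3 therefore applies eventually, and both gaps tend to zero. □
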